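# Structure discovery without sparsity: identification and minimax rates for coordinatewise regular regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to classify the $d$ covariates of a nonparametric regression as irrelevant, linear or nonlinear, and how to find their interactions. The design is uniform, the errors are homoscedastic, and the response has a known fourth moment bound. The regression function is assumed *$q$-regular* in each coordinate. This holds, for example, if in that coordinate it is a polynomial of degree at most $q$, or if it is bounded and has a derivative of order $q+1$ of constant sign. The number of relevant covariates and the order of the interactions are unrestricted. We prove that marginal moments of the response and its square identify the three classes, through inequalities free of the dimension. The resulting procedure costs $O(nd)$ operations. For $q\ge2$ and $\log(4d)\le n$, it detects relevance at $L^2$ separation of order $(\log d/n)^{1/(4q)}$ and nonlinearity at order $(\log d/n)^{1/(2q)}+n^{-1/(4q-4)}$. Both rates are minimax once the number of relevant covariates may be of order $r_n=(\log n/\log\log n)^{2q/(2q-1)}$. Interactions of a linear covariate with a $q$-regular slope are found at the first rate. Under a mild continuity condition and $\log d\le n^a$, $a<1$, interactions between nonlinear covariates can be found at vanishing separation if and only if the number of relevant covariates is $o(r_n)$.

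**Keywords:** Variable selection, structure discovery, interactions, minimax separation rates.

**AMS classifications:** 62G08, 62G10, 62C20.

## 1. Introduction

Before fitting a regression with many covariates, one would like to know which of them matter, which act linearly, and which act together. These questions can be much easier than estimating the regression function. This paper determines how much easier they are for a class of functions that may depend on all the covariates.

We observe $n$ independent copies of $(X,Y)$ from the model

$$Y=m(X)+\varepsilon,\qquad X=(X_{(1)},\dots,X_{(d)}). \tag{1}$$

We follow the classification in the working paper of Giordano, Lahiri and Parrella, cited below as GLP. The set $U$ contains the irrelevant covariates. The set $A$ contains the relevant covariates in which $m$ is affine when the others are held fixed, and $C$ contains the remaining, nonlinear ones. We write $R=A\cup C$, and $I^j$ for the set of covariates that interact with covariate $j$.

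The main result of GLP, their Theorem 1, describes $C$ and the sets $I^j$, $j\in C$, through expected bandwidth derivatives of a kernel statistic. Their Theorem 2 does the same for $A$. These results underlie the GRID procedure. They do not relate the size of the expectations to the size of the effects. Moreover, the expectations can vanish by cancellation even for a polynomial (Remark 3.1).

For $q$-regular functions, defined in Section 2, we obtain the following.

(a) Marginal moments of $Y$ and $Y^2$ identify $U$, $A$ and $C$ exactly. They also bound the $L^2$ size of each effect, with constants that do not depend on $d$, $|R|$ or the order of the interactions (Theorems 1 and 2).

(b) Tests of these moments attain the minimax separation rates, with no logarithmic gap (Theorems 3 and 4).

(c) Interactions between two nonlinear covariates do require sparsity, and we find the exact order of the threshold (Theorem 5).

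| Question | Minimax $L^2$ separation |
|---|---|
| Is $j$ relevant? | $(\log d/n)^{1/(4q)}$ |
| Is $j$ nonlinear? | $(\log d/n)^{1/(2q)}+n^{-1/(4q-4)}$ |
| Does a linear $j$ with $q$-regular slope interact with $i$? | $(\log d/n)^{1/(4q)}$ |
| Do two nonlinear covariates interact? | bounded away from zero |

*Table 1: Rates under B1–B3 below, for $q\ge2$ and $\log(4d)\le n$, when at least a fixed multiple of $r_n$ covariates may be relevant.*

Earlier work falls into three groups. The first uses penalized additive or two-way interaction models (Radchenko & James, 2010; Zhang *et al.*, 2011).

The second allows a general sparse function. It includes Lafferty & Wasserman (2008), Bertin & Lecué (2008) and GLP. The journal version of GRID (Giordano *et al.*, 2020) proves consistency with $d$ and $|R|$ growing polynomially in $n$, under regularity conditions, for tests built on the local linear estimator. Remark 3.1 explains why statistics linear in the response cannot serve for our class. Comminges & Dalalyan (2012) give tight conditions over Sobolev-type classes, where consistent selection requires $|R|=O(\log n)$. Xu *et al.* (2016) show that additive screening is faithful for jointly convex functions. Our class also contains functions such as $x_1x_2x_3$, whose additive projection is zero.

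The third group uses second moments and is the closest to this paper. Jiang & Liu (2014) use inverse conditional variances, and Fan *et al.* (2016) correlate $Y^2$ with $X_{(j)}^2$ in sparse quadratic models. Andoni *et al.* (2014) learn sparse polynomials by correlating the squared response with Legendre polynomials. Their observation that the top coefficient of a square cannot cancel gives the qualitative part of Theorem 1 for polynomials. It is also the source of the identity in Theorem 2(i) and of the search in Step III below. That observation controls the highest power of a covariate. Our contribution is the sharp control of the whole effect, its extension beyond polynomials, and the matching lower bounds.

We keep the uniform design of GLP. Unlike GRID, our procedure needs $q$ and a bound on $EY^4$, although it does not need the error variance.

Section 2 states the assumptions and Section 3 the identification results. Section 4 describes the tests. Section 5 gives the procedure and its optimality. Proofs are in the appendix.

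## 2. Basics of the model and of the effect sizes

We rescale the unit cube to $[-1,1]^d$ and write $\|\cdot\|$ for the $L^2$ norm under the uniform law. Let $\psi_k$ be the orthonormal Legendre polynomials for the uniform law on $[-1,1]$. Thus $\psi_1(t)=\sqrt3\,t$ and $|\psi_k|\le\sqrt{2k+1}$ on that interval.

Let $E_j$ integrate out $x_j$, and let $\Pi_j$ be the orthogonal projection onto the functions that are affine in $x_j$. For a nonempty set $S$ of covariates put

$$D_S(f)=\Big\|\prod_{j\in S}(I-E_j)f\Big\|,\qquad N_j(f)=\|f-\Pi_jf\|.$$

We write $D_j$ and $D_{ij}$ for sets of size one and two, and omit the argument when $f=m$. Then

$$R=\{j:D_j>0\},\qquad C=\{j:N_j>0\},\qquad I^j=\{i\ne j:D_{ij}>0\}.$$

The number $D_S^2$ is the total variance of all ANOVA terms containing $S$, the superset importance of Liu & Owen (2006).

Fix an integer $q\ge1$ and a constant $\Lambda>0$. Define

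$$\begin{aligned}
a_j(f)&=\max\{|E f(X)^l\psi_k(X_{(j)})|:\ l=1,2,\ \ 1\le k\le2q\},\\
b_j(f)&=\max\{|E f(X)^l\psi_k(X_{(j)})|:\ l=1,2,\ \ l<k\le2q\},\\
c_j(f)&=\max\{|E f(X)\psi_k(X_{(j)})|:\ 2\le k\le2q\}.
\end{aligned}$$

If $Ef^4\le1$, then $c_j\le b_j\le a_j\le1$, and Bessel's inequality gives

$$\sum_{j=1}^d a_j(f)^2\le Ef^2+Ef^4\le2. \tag{2}$$

**Definition.** A function $f$ is *$q$-regular in $x_j$* if there is $p(x)=\sum_{k=0}^qp_k(x_{-j})x_j^k$, with arbitrary $p_k\in L^2$, such that

$$E\big[|f-p|\,(|f|+|p|)\big]\le\Lambda\,c_j(f). \tag{3}$$

We use the following assumptions.

**B1)** $X$ is uniform on $[-1,1]^d$, with $d\ge2$.

**B2)** $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=\sigma^2$ for an unknown constant $\sigma^2$, and $EY^4\le1$.

**B3)** $m$ is $q$-regular in every coordinate.

**B4)** For every $j$ and every power of two $J$, averaging $m$ in $x_j$ over $J$ equal subintervals changes it by at most $(\Lambda'/J)^{1/2}$ in $L^2$.

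Any known bound on $EY^4$ reduces to B2 by scaling. Assumption B4 is needed only in Theorem 5, and it holds when the first partial derivatives are uniformly bounded. The letter $\kappa$ denotes positive constants that depend only on $q$ and $\Lambda$, unless stated otherwise.

**Proposition 1.** *Let $Ef^4\le1$. Each of the following conditions makes $f$ $q$-regular in $x_j$.*

*(i) $f$ is a polynomial of degree at most $q$ in $x_j$.*

*(ii) $|f|\le M$, and for some $k\in\{2,\dots,q+1\}$ the derivative $\partial^kf/\partial x_j^k$ is continuous in $x_j$ and is everywhere nonnegative or everywhere nonpositive. Here $\Lambda$ must be at least a multiple of $M$ that depends only on $q$.*

*(iii) $c_j(f)\ge1/\Lambda$.*

*In cases (i) and (ii), B4 holds in coordinate $j$, with $\Lambda'$ depending only on $q$ and, in case (ii), on $M$.*

**Remark 2.1.** No smoothness in the other coordinates is required, and different coordinates may satisfy different conditions. Case (ii) with $k=2$ covers bounded smooth functions that are convex or concave in each coordinate separately. The running example of GLP, $2x_1+x_2^2x_3+10x_4x_5x_6+e^{x_7}$, satisfies B3 after scaling.

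**Remark 2.2.** By (i) and (iii), a given $m$ can fail (3) for all $(q,\Lambda)$ only if it is not a polynomial in $x_j$ and $E(Y|X_{(j)})$ is exactly affine. Some such exception is unavoidable for a marginal method. If $m$ is proportional to $\cos\pi(x_1+x_2)$ and $\varepsilon$ is independent of $X$, then $Y$ is independent of each single covariate.

## 3. The main idea for structure discovery

### 3.1 Identifying the relevant and the nonlinear covariates

Under B1–B2,

$$EY^l\psi_k(X_{(j)})=Em(X)^l\psi_k(X_{(j)}),\qquad l=1,2,\quad k\ge1.$$

Hence $a_j$ and $b_j$ are determined by the law of $(X_{(j)},Y)$.

Regard $t\mapsto m(t,\cdot)$, with $t$ in position $j$, as a curve in $L^2$. The conditional second moment of $Y$ gives the squared length of this curve, up to the constant $\sigma^2$. A polynomial curve whose length is nearly constant on $[-1,1]$ stays bounded on a much longer interval. It can therefore move only a little on $[-1,1]$.

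**Theorem 1.** *Let $Ef^4\le1$. Then $D_j(f)=0$ implies $a_j(f)=0$, and $N_j(f)=0$ implies $b_j(f)=0$. If $f$ is $q$-regular in $x_j$, then, with all quantities evaluated at $f$,*

$$D_j\le\kappa\,a_j^{1/(2q)},\qquad
N_j\le\begin{cases}\kappa\,b_j^{1/2},&q=1,\\[2pt]
\kappa\big(b_j^{1/q}+a_j^{(q-2)/(2q-2)}\,b_j^{1/(2q-2)}\big),&q\ge2.\end{cases} \tag{4}$$

*In particular, under model (1) and B1–B3,*

$$j\in U\iff a_j=0,\qquad j\in A\iff a_j>0=b_j,\qquad j\in C\iff b_j>0.$$

**Remark 3.1.** First moments are not enough. Let $x^*$ be the target point of GRID, with the kernel window inside the cube, and take

$$m(x)=(x_1-x_1^*)^2(x_2-x_2^*)(x_3-x_3^*).$$

Then $1\in C$ and $2\in I^1$. The expectations of the GLP statistics $\dot M_{01}$ and $\dot M_{11}^{(2)}$ factor over the coordinates. The factor for $x_3$ is a first moment of the kernel, so both vanish. The equivalences in Theorem 1 of GLP thus need a further hypothesis.

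Other weights do not remove the difficulty. Fix any $W$ with $EW(X)^2=1$. The functions $\prod_{j\in S}\psi_1(x_j)$ with $1\in S$ and $|S|=r$ are orthonormal. So for $m$ equal to one of them, $|EYW(X)|\le\binom{d-1}{r-1}^{-1/2}$. The sample mean of $YW(X)$ has standard deviation at least $\sigma/\sqrt n$.

### 3.2 Identifying the mixed effects of the linear covariates

Let $w(t)=\operatorname{sign}(|t|-\tfrac12)$ and $w_S(x)=\prod_{j\in S}w(x_j)$. For $j\notin C$, write $m=E_jm+\beta_j(x_{-j})\psi_1(x_j)$ and call $\beta_j$ the *slope*. For $i\ne j$, define

$$\mathcal Z_{ij}=\{Y\psi_1(X_{(j)})\psi_k(X_{(i)}),\ Y^2w(X_{(j)})\psi_k(X_{(i)}):1\le k\le2q\},\qquad \omega_{ij}=\max_{Z\in\mathcal Z_{ij}}|EZ|.$$

**Theorem 2.** *Assume B1–B2.*

*(i) For every nonempty $S\subset A\cup U$,*

$$EY^2w_S(X)=(3/4)^{|S|}D_S^2,\qquad (9/5)^{|S|}D_S^4\le1.$$

*(ii) Let $j\notin C$ and $i\ne j$. If $i\notin I^j$, then $\omega_{ij}=0$. If $\beta_j$ is $q$-regular in $x_i$, then $D_{ij}\le\kappa\,\omega_{ij}^{1/(2q)}$, so that $i\in I^j$ if and only if $\omega_{ij}>0$.*

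The condition on the slope holds whenever $m$ is a polynomial of degree at most $q$ in $x_i$.

## 4. Inference by truncated means

Put $\mathcal Z_j=\{Y^l\psi_k(X_{(j)}):l=1,2,\ 1\le k\le2q\}$, and let $\mathcal Z_j'$ be the subfamily with $k>l$. The members of $\mathcal Z_j$ and $\mathcal Z_{ij}$, and the variables $Y^2w_S(X)$, all satisfy $EZ^2\le V:=3(4q+1)$.

For $s\ge1$, let $\bar Z(s)$ be the sample mean of $Z$ after clipping at $\pm\sqrt{nV/s}$. Put $\gamma(s)=4\sqrt{Vs/n}$. We use the following standard bound.

**Proposition 2.** *If $EZ^2\le V$, then $P\{|\bar Z(s)-EZ|>\gamma(s)\}\le2e^{-s}$.*

We call $Z$ *significant at $s$* if $|\bar Z(s)|>2\gamma(s)$. For an error probability $\alpha\in(0,1/2]$, set

$$s_0=\Big\lceil\log\frac{120qd^2}{\alpha}\Big\rceil,\qquad s(u)=\Big\lceil\log\frac{120q}{\alpha\{\min(u,1)^2+1/d\}}\Big\rceil .$$

The second choice is a weighted Bonferroni correction. By (4), nonlinearity is hardest to see when $a_j$ is large. By (2), few covariates have a large $a_j$, so these can be tested with a smaller multiplicity correction.

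## 5. The procedure

### 5.1 The algorithm

**I. Variable selection.** For $j=1,\dots,d$:

- Compute $\hat a_j=\max_{Z\in\mathcal Z_j}|\bar Z(s_0)|$ and $\hat s_j=s\big((\hat a_j-\gamma(s_0))_+\big)$.
- If some $Z\in\mathcal Z'_j$ is significant at $\hat s_j$, put $j$ in $\hat C$.
- Otherwise, if $\hat a_j>2\gamma(s_0)$, put $j$ in $\hat A$.

Set $\hat R=\hat A\cup\hat C$.

**II. Interactions of the linear covariates.** For $j\in\hat A$, let $\hat I^j$ contain those $i\ne j$ for which some $Z\in\mathcal Z_{ij}$ is significant at $s_0$. For other $j$, set $\hat I^j=\emptyset$.

**III. Linear mixed terms of any order.** Start from the empty set. For each retained set $S$ and each $j\notin\hat C$ larger than all elements of $S$, retain $S\cup\{j\}$ if $Y^2w_{S\cup\{j\}}(X)$ is significant at $(|S|+1)s_0$.

### 5.2 Rates and their optimality

Let $L=\log(d/\alpha)$ and

$$\rho_1=\Big(\frac Ln\Big)^{1/(4q)},\qquad
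\rho_2=\Big(\frac Ln\Big)^{1/(2q)}+\Big(\frac{\log(1/\alpha)}n\Big)^{1/(4q-4)}\quad(q\ge2).$$

For $q=1$, put $\rho_2=\rho_1$.

**Theorem 3.** *Assume B1–B2 and $L\le n$. With probability at least $1-\alpha$, all of the following hold.*

*(a) $\hat R\subset R$, $\hat C\subset C$, and $\hat I^j\subset I^j$ for every $j\notin C$. Every nonempty retained $S\subset A\cup U$ has $D_S>0$.*

*(b) If $m$ is $q$-regular in $x_j$, then $D_j\ge\kappa\rho_1$ implies $j\in\hat R$, and $N_j\ge\kappa\rho_2$ implies $j\in\hat C$.*

*(c) If $j\in A$, $\beta_j$ is $q$-regular in $x_i$, and $D_{ij}\ge\kappa\rho_1$, then $i\in\hat I^j$.*

*(d) A nonempty $S\subset A$ is retained whenever*

$$D_S\ge\kappa\min\big\{(4/3)^{|S|/2}(|S|L/n)^{1/4},\ (L/n)^{1/8}\big\}.$$

*(e) Step I uses $O(nd)$ arithmetic operations, and Steps II–III use $O(n^2d)$.*

In particular, under B3, we have $\hat A=A$ and $\hat C=C$ with probability at least $1-\alpha$ as soon as $\min_{j\in R}D_j\ge\kappa\rho_1$ and $\min_{j\in C}N_j\ge\kappa\rho_2$.

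For the converse, let $\mathcal P_q(r)$ consist of the models in which B1 holds, $\varepsilon\sim N(0,1/9)$ is independent of $X$, $|R|\le r$, $Em^4\le1/16$, and $m$ is a polynomial of degree at most $q$ in each coordinate. These models satisfy B2 by Minkowski's inequality. They satisfy B3, and B4 for a suitable $\Lambda'$, by Proposition 1. Put

$$r_n=\Big(\frac{\log n}{\log\log n}\Big)^{2q/(2q-1)}.$$

Each of $R$, $C$ and $I^1$ has the form $\{j:\Delta_j>0\}$, with $\Delta_j=D_j$, $N_j$ and $D_{1j}$ respectively. An estimator *resolves* such a set at separation $\rho$ over a class if, under each model in the class, with probability at least $3/4$ it contains every $j$ with $\Delta_j\ge\rho$ and no $j$ with $\Delta_j=0$. This is a version of the family-wise separation of Fromont *et al.* (2016).

**Theorem 4.** *Fix $q\ge1$ and $c>0$, and take $\alpha=1/4$. There are $\kappa_0>0$ and $n_0$, depending only on $q$ and $c$, with the following property. If $n\ge n_0$, $cr_n\le r\le d$ and $L\le n$, then no estimator resolves*

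*(a) $R$ at separation $\kappa_0\rho_1$ over $\mathcal P_q(r)$;*

*(b) $C$ at separation $\kappa_0\rho_2$ over $\mathcal P_q(r)$, when $q\ge2$;*

*(c) $I^1$ at separation $\kappa_0\rho_1$ over the models in $\mathcal P_q(r)$ with $1\in A$.*

*If $q\ge2$ and $\log d\le n^a$ for a fixed $a\in(0,1)$, then for large $n$ the same holds for exact recovery. That is, one may restrict the class to models in which every nonzero $\Delta_j$ is at least the stated separation.*

**Remark 5.1.** Theorems 3 and 4 give the first three rows of Table 1. For $q\ge3$, the rate for nonlinearity does not depend on $d$ as long as $\log d\le n^{(q-2)/(2q-2)}$. We do not claim optimality for Theorem 3(d). Nor do we claim that the lower bounds hold within case (ii) of Proposition 1 alone.

### 5.3 Interactions between nonlinear covariates

The complex functions $x_1^2+x_2^2$ and $(x_1+\mathrm ix_2)^2$ have the same modulus, but only the second has an interaction. Second moments therefore cannot settle the remaining part of the structure. The next theorem shows when any method can.

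**Theorem 5.** *Let $q\ge2$ and $1\le r\le d$.*

*(a) Assume B1–B4, $|R|\le r\le r_n$, and $\log d\le n^a$ for a fixed $a\in(0,1)$. There is an estimator $\hat m$, depending on $r$, such that with probability tending to one uniformly over these models,*

$$\max_S|D_S(\hat m)-D_S|\le\delta_n:=\kappa\,(r/r_n)^{(2q-1)/(4q)}.$$

*Here $\kappa$ also depends on $\Lambda'$. On this event, the rule $D_S(\hat m)>\delta_n$ selects every $S$ with $D_S>2\delta_n$ and no $S$ with $D_S=0$.*

*(b) For every $c>0$ there is $\kappa_0>0$ such that, for large $n$ and $r\ge cr_n$, no test of $D_{12}=0$ against $D_{12}\ge\kappa_0$ has both error probabilities at most $1/4$ over $\mathcal P_q(r)$.*

Thus, under B1–B4 with $\Lambda'$ large enough and $\log d\le n^a$, all interactions can be resolved at a separation tending to zero if and only if $r=o(r_n)$.

## A. Proofs

**Proof of Proposition 1.** Take $p=f$ in case (i) and $p=0$ in case (iii).

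In case (ii), we may assume that $g=\partial^kf/\partial x_j^k\ge0$. Let $p$ be the Taylor polynomial of degree $k-1$ in $x_j$ at zero, and fix $x_{-j}$. The integral form of the remainder gives

$$\int_{-1}^1|f-p|\,dx_j=\frac1{k!}\int_{-1}^1g(u)(1-|u|)^k\,du\le\frac1{k!}\int_{-1}^1g(u)(1-u^2)^k\,du=\frac{2^k}{\sqrt{2k+1}}\int_{-1}^1f\psi_k\,dx_j .$$

The last step is Rodrigues' formula followed by $k$ integrations by parts. It follows that $E|f-p|\le2^kc_j(f)$, and that $E_j|p|\le(1+2^k)M$ at every $x_{-j}$. All norms on polynomials of degree at most $q$ are equivalent, so $|p|$ is bounded by a multiple of $M$ depending only on $q$. This proves (3).

In case (i), B4 follows from the Poincaré inequality on each subinterval, because $\|\partial f/\partial x_j\|$ is at most a multiple of $\|f\|$. In case (ii), $f-p$ is bounded and monotone in $x_j$ on each of $[-1,0]$ and $[0,1]$. So the total variation of $f$ in $x_j$ is at most a multiple of $M$. The mean squared error of averaging is at most $J^{-1}$ times the square of this variation. ∎

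**Proof of Theorem 1.** If $f$ is constant in $x_j$, so is $f^2$. If $f$ is affine in $x_j$, then $f^2$ is quadratic in $x_j$. The first two assertions follow by orthogonality.

Now let $p$ satisfy (3), and write $a,b,c$ for $a_j(f),b_j(f),c_j(f)$. Then

$$\|f-p\|^2\le\Lambda c,\qquad E|f^2-p^2|\le\Lambda c. \tag{5}$$

For real $t$, put $v(t)=\sum_{k=0}^qp_kt^k$, an element of $L^2$ in the variables $x_{-j}$. Its squared norm is a polynomial of degree at most $2q$. Hence, for all real $t$,

$$\|v(t)\|^2=\sum_{k=0}^{2q}g_k\psi_k(t),\qquad g_k=Ep(X)^2\psi_k(X_{(j)}).$$

By (5) and $c\le b\le a\le1$, we have $|g_0|\le\kappa$, $|g_1|+|g_2|\le\kappa a$, and $|g_k|\le\kappa b$ for $k\ge3$. Therefore, for every $T\ge1$,

$$\sup_{|t|\le T}\|v(t)\|\le\kappa\,(1+a^{1/2}T+b^{1/2}T^q).$$

By Lagrange interpolation, each coefficient of $t\mapsto v(Tt)$ is a fixed linear combination of its values at $q+1$ fixed points of $[-1,1]$. So

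$$\|p_k\|\le\kappa\,T^{-k}(1+a^{1/2}T+b^{1/2}T^q). \tag{6}$$

We also have

$$D_j\le\|f-p\|+\sum_{k\ge1}\|p_k\|,\qquad N_j\le\|f-p\|+\sum_{k\ge2}\|p_k\|.$$

Take $T=a^{-1/(2q)}$ in (6), or let $T\to\infty$ if $a=0$. The bracket is then at most $3$, and with (5) this gives the bound on $D_j$. For $q=1$, the bound on $N_j$ follows from (5) alone.

Let $q\ge2$. For $k\ge2$, (6) gives

$$\|p_k\|\le\kappa\,(T^{-2}+a^{1/2}T^{-1}+b^{1/2}T^{q-2}).$$

If $b=0$, let $T\to\infty$. Otherwise take $T=\max(T_1,T_2)$, where $T_1=b^{-1/(2q)}$ and $T_2=(a/b)^{1/(2q-2)}$. These satisfy

$$T_1^{-2}=b^{1/2}T_1^{q-2}=b^{1/q},\qquad a^{1/2}T_2^{-1}=b^{1/2}T_2^{q-2}=a^{(q-2)/(2q-2)}b^{1/(2q-2)}.$$

So each of the three terms is at most the sum of these two quantities. Since $\|f-p\|\le\kappa b^{1/2}\le\kappa b^{1/q}$, this proves (4). The equivalences follow because $Em^4\le EY^4\le1$. ∎

**Proof of Theorem 2.** For a uniform variable on $[-1,1]$, we have $Ew=Ew\psi_1=0$ and $Ew\psi_1^2=3/4$.

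For $S\subset A\cup U$, write $m=\sum_{T\subset S}f_T(x_{-S})\prod_{j\in T}\psi_1(x_j)$. Then $D_S=\|f_S\|$. In the expansion of $Em^2w_S$, a term survives only if it contains $\psi_1(x_j)^2$ for every $j\in S$. The errors contribute $\sigma^2Ew_S=0$. This gives the identity in (i).

For real $u$ and $v$,

$$E(u+v\psi_1)^4=u^4+6u^2v^2+\tfrac95v^4\ge\tfrac95v^4.$$

Applying this in each coordinate of $S$ yields $1\ge Em^4\ge(9/5)^{|S|}Ef_S^4\ge(9/5)^{|S|}D_S^4$.

In (ii), the members of $\mathcal Z_{ij}$ have means $E\beta_j\psi_k(X_{(i)})$ and $\tfrac34E\beta_j^2\psi_k(X_{(i)})$. Hence $\omega_{ij}\le a_i(\beta_j)\le\tfrac43\omega_{ij}$. Moreover, $D_{ij}=D_i(\beta_j)$, and $E\beta_j^4\le1$ by the previous paragraph. Apply Theorem 1 to $\beta_j$. ∎

**Proof of Proposition 2.** Let $M=\sqrt{nV/s}$. Clipping changes the mean by at most $V/M$. By Bernstein's inequality, the clipped sample mean is within $\sqrt{2Vs/n}+2Ms/(3n)$ of its expectation with probability at least $1-2e^{-s}$. The total error is at most $(1+\sqrt2+2/3)\sqrt{Vs/n}\le\gamma(s)$. ∎

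**Proof of Theorem 3.** Consider the event on which $|\bar Z(s)-EZ|\le\gamma(s)$ for all the following deterministic pairs $(Z,s)$:

- $Z$ in some $\mathcal Z_j$ or $\mathcal Z_{ij}$, and $s=s_0$;
- $Z\in\mathcal Z_j'$, and any integer $s\ge s(a_j)$;
- $Z=Y^2w_S(X)$ with $S\neq\emptyset$, and $s=|S|s_0$.

By Proposition 2 and (2), its complement has probability at most

$$8qd^2e^{-s_0}+13q\sum_je^{-s(a_j)}+2\sum_{k\ge1}(de^{-s_0})^k\le\frac{8+39+2}{120}\,\alpha<\alpha.$$

We work on this event. There $(\hat a_j-\gamma(s_0))_+$ lies between $a_j-2\gamma(s_0)$ and $a_j$, so $s(a_j)\le\hat s_j\le s_0$. Hence every test made by the algorithm satisfies

$$\text{significant at }s\ \Rightarrow\ |EZ|>\gamma(s),\qquad\text{not significant at }s\ \Rightarrow\ |EZ|\le3\gamma(s). \tag{7}$$

Note also that $s_0\le\kappa L$.

(a) This follows from the first implication in (7) and Theorems 1 and 2.

(b) If $j\notin\hat R$, then $a_j\le3\gamma(s_0)$, and (4) gives $D_j\le\kappa\rho_1$.

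If $j\notin\hat C$, then $b_j\le3\gamma(\hat s_j)\le3\gamma(s_0)$. This settles $q\le2$, and for $q\ge3$ it bounds the term $b_j^{1/q}$ in (4). Let $B=a_j^{(q-2)/(2q-2)}b_j^{1/(2q-2)}$ be the remaining term. If $a_j\le4\gamma(s_0)$, then

$$B\le a_j^{1/2}\le\kappa(L/n)^{1/4}\le\kappa\rho_2.$$

Otherwise $\hat s_j\le s(a_j/2)\le\kappa\log(1/\alpha)\log(e/a_j)$, and

$$B\le\kappa\Big(\frac{\log(1/\alpha)}n\Big)^{1/(4q-4)}\sup_{0<u\le1}u^{(q-2)/(2q-2)}\{\log(e/u)\}^{1/(4q-4)}.$$

The supremum is finite because $q\ge3$. Thus $N_j\le\kappa\rho_2$. Enlarging $\kappa$ gives (b).

(c) Let $j\in A$, so that $j\notin\hat C$. If $j\notin\hat A$, then $D_{ij}\le D_j\le\kappa\rho_1$ by (b), since $m$ is affine in $x_j$. If $j\in\hat A$ and $i\notin\hat I^j$, then $\omega_{ij}\le3\gamma(s_0)$, and Theorem 2(ii) gives the same bound.

(d) Let $k=|S|$. Every nonempty initial segment $S'$ of $S$ has $D_{S'}\ge D_S$ and is disjoint from $\hat C$. By (7) and Theorem 2(i), all these segments are retained if $(3/4)^kD_S^2>3\gamma(ks_0)$. It suffices that

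$$D_S^4\ge\kappa\,k(16/9)^kL/n,$$

which is the first bound. Since $16/9<9/5$, we have $k(16/9)^k\le\kappa(9/5)^k\le\kappa D_S^{-4}$. So $D_S^8\ge\kappa L/n$ also suffices.

(e) Step I computes $O(d)$ means. Each $j\in\hat A$ has $a_j>\gamma(1)$, so $|\hat A|\le n$ by (2). The functions $w_S$ are orthonormal and $EY^4\le1$, so (7) and Bessel's inequality show that at most $n$ nonempty sets are retained. Steps II and III therefore make $O(nd)$ tests. Each costs $O(n)$ operations if the sample values of $w_S$ are stored for the retained sets. ∎

The lower bounds use two lemmas. The first recalls the filter polynomials of Butterworth (1930).

**Lemma 1.** *For each $k\ge1$ there is a polynomial $P_k(t)=\sum_{l=0}^k\tau_l(\mathrm it)^l$, with $\tau_0=1$ and all $\tau_l>0$, such that $|P_k(t)|^2=1+t^{2k}$ for real $t$.*

*Proof.* The roots of $1+(-1)^kz^{2k}$ lie on the unit circle, avoid the imaginary axis, and are invariant under conjugation and negation. Let $F$ be the monic polynomial whose roots are those with negative real part. It is a product of factors $z+1$ and $z^2+uz+1$ with $u>0$. So its coefficients are positive and $F(0)=1$. Comparing roots and values at zero gives $F(z)F(-z)=1+(-1)^kz^{2k}$. Take $P_k(t)=F(\mathrm it)$. ∎

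The second lemma uses about $r_n$ covariates to hide the phase of a complex function. Making a random signal resemble noise is a familiar device in regression lower bounds; see, for example, Ingster *et al.* (2010). Here it must be done with few covariates, bounded coordinate degree and bounded fourth moment.

Fix $q$ and $c$, let $cr_n\le r\le d$, and put $h=\lfloor cr_n/2\rfloor$. Call the last $h$ coordinates *masks*. Call a complex polynomial $f$ *admissible* if it depends on at most two coordinates, neither of them a mask, has degree at most $q$ in each, and satisfies $|f|\le2$ on the cube.

**Lemma 2.** *There is $\delta>0$, depending only on $q$ and $c$, such that for large $n$ each admissible $f$ has an associated random regression function $m_f$ with the following properties.*

*(i) With probability at least $0.9$, all of the following hold:*

- *$m_f$ defines a model in $\mathcal P_q(r)$.*
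- *If $Q$ is $I-E_j$, $I-\Pi_j$ or $(I-E_i)(I-E_j)$, with $i,j$ not masks, then $\|Qm_f\|\ge\delta\|Qf\|/2$, and $Qm_f=0$ whenever $Qf=0$.*
- *If $q\ge2$, then $N_l(m_f)\ge\|f\|/\log n$ for every mask $l$.*

*(ii) Let $\mathbb P_f$ be the law of the sample with independent $N(0,1/9)$ errors, averaged over $m_f$. If $f,g$ are admissible and $\big||f|^2-|g|^2\big|\le\zeta$ on the cube, then*

$$\mathrm{KL}(\mathbb P_f,\mathbb P_g)\le n\zeta^2+1/n.$$

*Proof. Step 1: a kernel on the masks.* Let $\lambda\ge1$ be a constant to be chosen. Put $\eta=(\lambda/h)^{1/(4q)}$, $z^2=1+\eta^{2q}/(2q+1)$, and

$$u_0(t)=\operatorname{Re}P_q(\eta t)/z,\qquad u_1(t)=\operatorname{Im}P_q(\eta t)/z.$$

The function $u_0$ is even and $u_1$ is odd, so they are orthogonal. By Lemma 1, $u_0^2+u_1^2$ has mean $1$ and variance at most $\eta^{4q}$. Also $\nu:=Eu_1^2\sim\tau_1^2\eta^2/3$ as $n\to\infty$.

For a set $T$ of masks, define

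$$\phi_T(x)=\prod_{l\in T}u_1(x_l)\prod_{l\notin T}u_0(x_l),$$

where both products run over masks. These functions are orthogonal, with $\|\phi_T\|^2=\nu^{|T|}(1-\nu)^{h-|T|}$. Let $\mathcal T=\{T:|T|\ge\nu h/2\}$ and $K(x,x')=\sum_{T\in\mathcal T}\phi_T(x)\phi_T(x')$.

Since $\nu h\to\infty$, Chebyshev's inequality for the binomial law gives the first bound below for large $n$. The second follows from $K(x,x)\le\prod_l(u_0^2+u_1^2)(x_l)$:

$$\sum_{T\in\mathcal T}\|\phi_T\|^2\ge\tfrac12,\qquad EK(X,X)^2\le(1+\eta^{4q})^h\le e^\lambda. \tag{8}$$

For an independent copy $X'$ of $X$,

$$EK(X,X')^2=\sum_{T\in\mathcal T}\|\phi_T\|^4\le\max_{T\in\mathcal T}\|\phi_T\|^2\le\nu^{\nu h/2}.$$

By the definition of $r_n$,

$$\frac{\nu h}2\log\frac1\nu\ \sim\ \frac{\tau_1^2\lambda^{1/(2q)}}{12q}\,h^{1-1/(2q)}\log h\ \sim\ \frac{\tau_1^2\lambda^{1/(2q)}(c/2)^{1-1/(2q)}}{6(2q-1)}\log n .$$

Choose $\lambda$ so that the last coefficient exceeds $3$. Then, for large $n$,

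$$EK(X,X')^2=\sum_{T\in\mathcal T}\|\phi_T\|^4\le n^{-3}. \tag{9}$$

*Step 2: the prior.* Let $G_1,G_2$ be independent copies of $\sum_{T\in\mathcal T}\xi_T\phi_T$, with independent standard normal $\xi_T$. Define

$$m_f=\delta\operatorname{Re}\{f\,(G_1+\mathrm iG_2)\},\qquad\delta^4=e^{-\lambda}/16000.$$

This function has degree at most $q$ in each coordinate and at most $h+2\le r$ relevant covariates. The prior mean of $Em_f(X)^4$ is $3\delta^4E\{|f|^4K(X,X)^2\}\le48/16000$. By Markov's inequality, $Em_f^4\le1/16$ with prior probability at least $0.95$.

By (8) and (9), the $L^2$ Gram matrix of $G_1,G_2$ has mean at least $\frac12I$, and its entries have variance at most $2n^{-3}$. It is therefore at least $\frac14I$ with probability tending to one. For the operators $Q$ in the statement,

$$Qm_f=\delta\{(\operatorname{Re}Qf)\,G_1-(\operatorname{Im}Qf)\,G_2\}.$$

Integrating its square first over the masks proves the second assertion of (i).

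For the third assertion, let $q\ge2$, let $l$ be a mask, and put $Q_l=I-\Pi_l$. This contraction preserves parity in $x_l$, so the functions $Q_l\phi_T$ are orthogonal. The coefficient of $t^2$ in $u_0$ is $-\tau_2\eta^2/z$. Hence $\|Q_l\phi_T\|^2\ge\eta^4\|\phi_T\|^2/\kappa$ when $l\notin T$. The sets $T\in\mathcal T$ with $l\notin T$ have total weight $\sum\|\phi_T\|^2\ge\frac12-\nu\ge\frac14$.

So the Gram matrix of $Q_lG_1,Q_lG_2$ has mean at least $\eta^4I/\kappa$, and its entries have variance at most $2n^{-3}$. Both $h$ and $1/\eta$ are bounded by powers of $\log n$. Chebyshev's inequality and a union bound give $N_l(m_f)\ge\delta\eta^2\|f\|/\kappa$ for all masks, with probability tending to one. Since $\eta^2\log n\to\infty$, this completes (i).

*Step 3: the divergence.* Under $\mathbb P_f$, given the design $X_1,\dots,X_n$, the responses are centred Gaussian with covariance matrix

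$$\Sigma_f=\tfrac19I+\delta^2\Big[\operatorname{Re}\{f(X_s)\overline{f(X_t)}\}\,K(X_s,X_t)\Big]_{s,t}\ \succeq\ \tfrac19I.$$

Let $H=\Sigma_f-\Sigma_g$. The conditional divergence is at most its symmetrized version, which equals

$$\tfrac12\operatorname{tr}(\Sigma_f^{-1}H\Sigma_g^{-1}H)\le\tfrac{81}2\sum_{s,t}H_{st}^2.$$

We have $|H_{tt}|\le\delta^2\zeta K(X_t,X_t)$, and $|H_{st}|\le8\delta^2|K(X_s,X_t)|$ for $s\ne t$. Averaging over the design and using (8) and (9),

$$\mathrm{KL}(\mathbb P_f,\mathbb P_g)\le\tfrac{81}2\,\delta^4\big(n\zeta^2e^\lambda+64/n\big)\le n\zeta^2+1/n.\qquad∎$$

**Proof of Theorem 4.** Put $\zeta=\frac14\sqrt{\log d/n}$ and $u=\zeta^{1/(2q)}$. For $j=2,\dots,d-h$, let $f_j=P_q(ux_j)$, and let $g=1$. These functions are admissible, and $|f_j|^2-|g|^2=\zeta x_j^{2q}$. The coefficients of $x_j$ and $x_j^2$ in $f_j$, together with equivalence of norms, give

$$\|(I-E_j)f_j\|\ge u/\kappa,\qquad\|(I-\Pi_j)f_j\|\ge u^2/\kappa\quad(q\ge2).$$

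Suppose that an estimator resolves $R$ at separation $\delta u/(2\kappa)$. Let $\Omega_j$ be the event that its intersection with $\{2,\dots,d-h\}$ equals $\{j\}$. These events are disjoint, and Lemma 2(i) gives $\mathbb P_{f_j}(\Omega_j)\ge0.9\cdot0.75=0.675$. Their number is $M=d-h-1\ge d/2-1$. Fano's inequality and Lemma 2(ii) give

$$\frac1M\sum_j\mathbb P_{f_j}(\Omega_j)\le\frac{\max_j\mathrm{KL}(\mathbb P_{f_j},\mathbb P_g)+\log2}{\log M}\le\frac{(\log d)/16+1/n+\log2}{\log M}.$$

Since $d\ge cr_n\to\infty$, the right side is below $1/2$ for large $n$. This contradiction proves (a), because $u$ is of order $\rho_1$.

The same argument with $f_j=x_1P_q(ux_j)$ and $g=x_1$ proves (c). Here $1\in A$ on the event of Lemma 2(i), and $\|(I-E_1)(I-E_j)f_j\|\ge u/\kappa$.

For (b), the argument with $f_j=P_q(ux_j)$ and the operator $I-\Pi_j$ excludes a separation of order $u^2$. This is the first term of $\rho_2$. For the second term, take $\zeta=1/(4\sqrt n)$, $u=\zeta^{1/(2q-2)}$, and

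$$f=x_1P_{q-1}(ux_1),\qquad g=x_1.$$

Then $|f|^2-|g|^2=\zeta x_1^{2q}$, $\|(I-\Pi_1)f\|\ge u/\kappa$ and $(I-\Pi_1)g=0$. An estimator resolving $C$ at separation $\delta u/(2\kappa)$ would contain $1$ with probability at least $0.675$ under $\mathbb P_f$ and at most $0.325$ under $\mathbb P_g$. By Lemma 2(ii) and Pinsker's inequality, however, the total variation distance is at most $\{(1/16+1/n)/2\}^{1/2}<0.2$ for large $n$. Since $u$ is of order $n^{-1/(4q-4)}$, taking the larger of the two excluded separations proves (b).

Finally, let $q\ge2$ and $\log d\le n^a$, so that $\rho_1+\rho_2=o(1/\log n)$. All the functions used above have norm at least $1/\sqrt3$. On the event of Lemma 2(i), every mask therefore has $D_l\ge N_l\ge1/(\sqrt3\log n)$. In case (c) we also have $D_{1l}=D_l$, because $E_1m_{f_j}=0$. So the models used already have every nonzero $\Delta_j$ at least as large as the separation. ∎

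**Proof of Theorem 5.** (a) We truncate an orthogonal expansion using a bound on $\sum_jD_j^2$, as Bshouty & Tamon (1996) did for monotone Boolean functions. By (4), Hölder's inequality and (2),

$$\sum_jD_j^2\le\kappa\sum_{j\in R}a_j^{1/q}\le\kappa\,r^{1-1/(2q)}. \tag{10}$$

Run Step I with $\alpha=1/n$. With probability at least $1-1/n$, we have $\hat R\subset R$ and $D_j\le\kappa\rho_1$ for all $j\in R\setminus\hat R$.

Let $J$ be the power of two in $[r\log n,\,2r\log n)$, and let $k=\lfloor\log n/(2\log(rJ))\rfloor$. For large $n$ we have $r\le(\log n)^2$, and hence $k\ge\log n/(13\log\log n)$.

The Walsh functions on $[-1,1]$ form an orthonormal basis with values $\pm1$. The first $J$ of them span the step functions on $J$ equal subintervals. For a set $S$ of covariates, let $\mathcal W(S)$ consist of the tensor products of these $J$ functions, in the coordinates of $S$, that have at most $k$ nonconstant factors. Then $|\mathcal W(R)|\le(rJ)^k\le\sqrt n$. Define

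$$\hat m=\sum_{\phi\in\mathcal W(\hat R)}\hat\theta_\phi\,\phi,\qquad\hat\theta_\phi=\frac1n\sum_{t=1}^nY_t\phi(X_t).$$

Each $\hat\theta_\phi$ is unbiased for $\theta_\phi=Em\phi$ and has variance at most $1/n$. By Markov's inequality, $\sum_{\phi\in\mathcal W(R)}(\hat\theta_\phi-\theta_\phi)^2\le n^{-1/4}$ with probability at least $1-n^{-1/4}$. This also bounds the sum over $\mathcal W(\hat R)\subset\mathcal W(R)$.

A nonzero term of the full Walsh expansion of $m$ is omitted for one of three reasons.

- It involves a covariate in $R\setminus\hat R$. These terms have total squared norm at most $\kappa r\rho_1^2$.
- It has a factor beyond the first $J$. By B4, these contribute at most $\Lambda'r/J$.
- It has more than $k$ nonconstant factors. A term with $l$ nonconstant factors is counted $l$ times in $\sum_jD_j^2$, so these contribute at most $k^{-1}\sum_jD_j^2$.

By (10) and $r_n^{1-1/(2q)}=\log n/\log\log n$, we obtain

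$$\|\hat m-m\|^2\le n^{-1/4}+\kappa r\rho_1^2+\frac{\Lambda'}{\log n}+\kappa\Big(\frac r{r_n}\Big)^{1-1/(2q)}.$$

The first three terms are $O(1/\log n)$, so the last term dominates. Finally, $|D_S(\hat m)-D_S|\le\|\hat m-m\|$ for every $S$, because $D_S$ is the norm of an orthogonal projection.

(b) Take $f=(x_1+\mathrm ix_2)^2$ and $g=x_1^2+x_2^2$. Both are admissible and $|f|=|g|$, so $\mathrm{KL}(\mathbb P_f,\mathbb P_g)\le1/n$. The operator $(I-E_1)(I-E_2)$ sends $g$ to zero and $f$ to $2\mathrm ix_1x_2$, which has norm $2/3$. Put $\kappa_0=\delta/3$. By Lemma 2(i), a test with both errors at most $1/4$ would reject with probability at least $0.675$ under $\mathbb P_f$ and at most $0.325$ under $\mathbb P_g$. For large $n$, this contradicts Pinsker's inequality. ∎

## References

Andoni A., Panigrahy R., Valiant G., Zhang L. (2014) Learning sparse polynomial functions. *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.

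Bertin K., Lecué G. (2008) Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electronic Journal of Statistics*, 2, 1224–1241.

Bshouty N.H., Tamon C. (1996) On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43, 747–770.

Butterworth S. (1930) On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer*, 7, 536–541.

Comminges L., Dalalyan A.S. (2012) Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics*, 40, 2667–2696.

Fan Y., Kong Y., Li D., Lv J. (2016) Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Fromont M., Lerasle M., Reynaud-Bouret P. (2016) Family-wise separation rates for multiple testing. *The Annals of Statistics*, 44, 2533–2563.

Giordano F., Lahiri S.N., Parrella M.L. (GLP) GRID for model structure discovering in high dimensional regression. DiSES Working Paper 3.231, Università degli Studi di Salerno.

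Giordano F., Lahiri S.N., Parrella M.L. (2020) GRID: a variable selection and structure discovery method for high dimensional nonparametric regression. *The Annals of Statistics*, 48, 1848–1874.

Ingster Y.I., Tsybakov A.B., Verzelen N. (2010) Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 1476–1526.

Jiang B., Liu J.S. (2014) Variable selection for general index models via sliced inverse regression. *The Annals of Statistics*, 42, 1751–1786.

Lafferty J., Wasserman L. (2008) Rodeo: sparse, greedy nonparametric regression. *The Annals of Statistics*, 36, 28–63.

Liu R., Owen A.B. (2006) Estimating mean dimensionality of analysis of variance decompositions. *Journal of the American Statistical Association*, 101, 712–721.

Radchenko P., James G.M. (2010) Variable selection using adaptive nonlinear interaction structures in high dimensions. *Journal of the American Statistical Association*, 105, 1541–1553.

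Xu M., Chen M., Lafferty J. (2016) Faithful variable screening for high-dimensional convex regression. *The Annals of Statistics*, 44, 2624–2660.

Zhang H.H., Cheng G., Liu Y. (2011) Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association*, 106, 1099–1112.
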